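\documentclass[10pt, a4paper, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Network Coding meets the Product Rule:\\ A Short Proof of the Algebraic Mincut-Maxflow Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear time-invariant (LTI) relay network with one transmitter and one receiver, in which the entries of the relay gain matrices are independent indeterminates. The algebraic mincut-maxflow theorem of Park and Sahai states that the rank of its transfer matrix equals the minimum rank of a cut. We give a direct proof, valid for every topology and over every field. Call a signal \textit{silent} if it obeys the relay equations and the receiver hears nothing. We show that the transmitter, together with the relays that hear some silent signal, is a mincut. The proof is one dimension count and one use of the product rule. It needs no auxiliary network, induction, augmenting path or matroid theorem.

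The cut found in this way is contained in every other mincut. We then recover the existence of mincut-achieving LTI gains, and both forms of the capacity-stabilizability equivalence for the fixed modes of proper decentralized linear systems.
\end{abstract}

\section{Introduction}
The starting point of this paper is a pair of rank identities, one from decentralized control and one from network coding. Let $K_1,\cdots,K_v$ be matrices whose entries are independent indeterminates, and let $A,B_i,C_i$ be constant matrices. The identity behind the fixed-mode test of Anderson and Clements~\cite{AC} is
\begin{align}
\rank\Big(A+\sum_{i=1}^{v}B_iK_iC_i\Big)=\min_{W\subseteq\{1,\cdots,v\}}\rank\begin{bmatrix}A&B_W\\ C_{W^c}&0\end{bmatrix}. \label{eqn:intro:1}
\end{align}
Now let the $K_i$ be the relay gains of a point-to-point LTI network, with transfer matrix $G(K)$ and cut matrices $H_{V,V^c}$. Park and Sahai~\cite[Theorem~2]{PS} proved that
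\begin{align}
\rank G(K)=\min_{V}\ \rank H_{V,V^c}. \label{eqn:intro:2}
\end{align}
Identity \eqref{eqn:intro:1} is the case of \eqref{eqn:intro:2} in which no relay hears any relay. Park and Sahai obtain the general case by reducing it to this special one, and they prove the special one by induction. We will see that the general case has a direct proof that is shorter than either step.

We first recall where these identities come from. The mincut-maxflow theorem for graphs is due to Ford and Fulkerson~\cite{FF} and to Elias, Feinstein and Shannon~\cite{EFS}. Ahlswede \textit{et al.}~\cite{ACLY} allowed the nodes to code, and Koetter and M\'edard~\cite{KM} expressed linear codes through a transfer matrix with indeterminate gains. Avestimehr, Diggavi and Tse~\cite{ADT} added broadcast and superposition, so that the value of a cut became a rank, and they showed that the mincut is the capacity over a finite field. Combinatorial proofs for layered networks followed~\cite{AF,YS,GIZ}, as did an algebraic treatment by Kim and M\'edard~\cite{KimM}. Identity \eqref{eqn:intro:2} goes further, since it allows cycles and arbitrary fields while keeping the relays time-invariant.

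On the control side, Liu and Morse~\cite{LM} rederived the Anderson--Clements test from matroid intersection. More recently, Weaver~\cite{Weaver} treated \eqref{eqn:intro:1} for rank-one terms by induction, alongside a linear version of Menger's theorem. Both are close to the theorem of Lov\'asz on spaces spanned by rank-one matrices~\cite{Lovasz} and to the rank formula for mixed matrices~\cite{Murota,Geelen}.

The goal of this paper is to prove \eqref{eqn:intro:2} by writing down a mincut. Suppose the transmitter sends a vector from the kernel of $G(K)$. The receiver then hears nothing, although some relays may hear something. We put exactly those relays on the transmitter's side. The silence of the other nodes is an identity in the gains, so it survives differentiation with respect to any gain. The derivatives turn out to supply all the vectors needed to compute the rank of the cut. The theorems below are those of~\cite{PS}. Our contribution is the proof, and the description of the smallest mincut that comes with it.

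Section~\ref{sec:networks} defines LTI networks, proves \eqref{eqn:intro:2}, and compares the proof with earlier ones. The proof itself is Lemmas~\ref{lem:count} and~\ref{lem:diff}. Section~\ref{sec:prelim} recalls fixed modes, and Section~\ref{sec:equiv} deduces the capacity-stabilizability equivalence.

\section{LTI Communication Networks}
\label{sec:networks}
\subsection{Definitions and Algebraic Mincut-Maxflow Theorem}
Let $\mathbb{E}$ be any field, which will contain the channel gains. For the LTI networks of~\cite{PS}, $\mathbb{E}$ is the field $\mathbb{F}(z)$ of rational functions over a field $\mathbb{F}$. For a complex network evaluated at a frequency $z=\lambda$ that is not a pole of any channel, $\mathbb{E}=\mathbb{C}$.

A network has a transmitter $tx$, a set of relays $R=\{1,\cdots,v\}$, and a receiver $rx$. Each node $i\in\{tx\}\cup R$ sends a vector $x_i$ of dimension $q_i$. We call the list $x=(x_{tx},x_1,\cdots,x_v)$ a \textit{signal}. Each node $j\in R\cup\{rx\}$ hears the $r_j$-dimensional vector
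\begin{align}
y_j(x)=\sum_{i\in\{tx\}\cup R}H_{i,j}\,x_i,\qquad H_{i,j}\in\mathbb{E}^{r_j\times q_i}. \nonumber
\end{align}
The channel matrices $H_{i,j}$ are arbitrary, so cycles and self-loops are allowed. For sets of nodes $U$ and $U'$, we write $H_{U,U'}$ for the block matrix of the channels from $U$ to $U'$.

Relay $i$ has a $q_i\times r_i$ gain matrix $K_i$. The entries of $K_1,\cdots,K_v$ are distinct indeterminates, and $K:=\diag(K_1,\cdots,K_v)$. Let $\mathbb{L}$ be the field of rational functions in these indeterminates over $\mathbb{E}$. Signals have entries in $\mathbb{L}$, and all dimensions are taken over $\mathbb{L}$. A matrix over $\mathbb{E}$ has the same rank over $\mathbb{E}$ and over $\mathbb{L}$.

The \textit{relay equations} are $x_i=K_i\,y_i(x)$ for $i\in R$. The polynomial $\det(I-H_{R,R}K)$ has constant term $1$, so it is nonzero. Hence every $x_{tx}$ extends to exactly one signal that satisfies the relay equations. For this signal the relays hear $(I-H_{R,R}K)^{-1}H_{tx,R}\,x_{tx}$, and the receiver hears $G(K)x_{tx}$, where
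\begin{align}
G(K):=H_{tx,rx}+H_{R,rx}K\,(I-H_{R,R}K)^{-1}H_{tx,R}. \label{eqn:transfer}
\end{align}

\begin{definition}[Capacity and Mincut]
The degree-of-freedom capacity of the network is $\rank G(K)$. A cut is a set of nodes $V$ that contains $tx$ but not $rx$, and $V^c$ is the set of all other nodes. The rank of the cut is $\rank H_{V,V^c}$. A mincut is a cut of least rank.
\end{definition}

\begin{theorem}[Algebraic Mincut-Maxflow Theorem~\cite{PS}]
For every field $\mathbb{E}$ and every network as above,
\begin{align}
\rank G(K)=\min_{V:\ tx\in V,\ rx\notin V}\rank H_{V,V^c}. \nonumber
\end{align}
\label{thm:mincut}
\end{theorem}
The proof occupies the next subsection.

\subsection{Silent Signals and their Derivatives}
\label{sec:proof}
We first illustrate the two ideas on a network with two scalar relays. The transmitter sends $(a_1,a_2)$, relay $i$ hears $a_i$, and the receiver hears $x_1+x_2$. Thus $G(K)=\begin{bmatrix}k_1&k_2\end{bmatrix}$.

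(1) Silent signals: The signal $(a_1,a_2;x_1,x_2)=(k_2,-k_1;k_1k_2,-k_1k_2)$ satisfies the relay equations, and the receiver hears nothing. Both relays hear it, and the cut $\{tx,1,2\}$ indeed has rank $1$.

(2) Derivatives: Differentiating this signal in $k_1$ gives $(0,-1;k_2,-k_2)$. The receiver still hears nothing, and relay $2$ still satisfies its equation, but relay $1$ does not. So differentiation lets us break one relay equation at a time without being heard across the cut.

We now turn to a general network. The \textit{error} of a signal $x$ at relay $i$ is $e_i(x):=x_i-K_i\,y_i(x)$. For a cut $V$, put $q_V:=\sum_{i\in V\cap R}q_i$ and $e_V(x):=(e_i(x))_{i\in V\cap R}\in\mathbb{L}^{q_V}$. We compare two spaces of signals:
\begin{align}
N&:=\{x:\ y_{rx}(x)=0,\ \text{and } e_i(x)=0\text{ for all } i\in R\},\nonumber\\
Z_V&:=\{x:\ y_{rx}(x)=0,\ \text{and } x_i=0,\ y_i(x)=0\text{ for all } i\in R\setminus V\}.\nonumber
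\end{align}
The elements of $N$ are the \textit{silent signals}. The elements of $Z_V$ are the signals that are sent inside $V$ and are not heard outside it. They need not satisfy the relay equations inside $V$.

\begin{lemma}[Counting Lemma]
Every cut $V$ satisfies $\rank G(K)\leq\rank H_{V,V^c}$. Equality holds if and only if $N\subseteq Z_V$ and $e_V(Z_V)=\mathbb{L}^{q_V}$.
\label{lem:count}
\end{lemma}
\begin{IEEEproof}
We have
\begin{align}
q_{tx}+q_V-\rank H_{V,V^c}&\overset{(A)}{=}\dim Z_V\overset{(B)}{=}\dim(N\cap Z_V)+\dim e_V(Z_V)\nonumber\\
&\,\leq\,\dim N+q_V\overset{(C)}{=}q_{tx}-\rank G(K)+q_V.\nonumber
\end{align}
(A): $Z_V$ is the kernel of $H_{V,V^c}$, padded with zeros.\\
(B): On $Z_V$, the errors at the relays outside $V$ vanish. So the linear map $e_V:Z_V\to\mathbb{L}^{q_V}$ has kernel $N\cap Z_V$.\\
(C): The map $x\mapsto x_{tx}$ is an isomorphism from $N$ onto $\ker G(K)$.\\
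The one inequality is tight exactly under the two stated conditions.
\end{IEEEproof}

Now define the cut
\begin{align}
V^*:=\{tx\}\cup\{i\in R:\ y_i(x)\neq0\text{ for some }x\in N\}. \label{eqn:cut}
\end{align}

\begin{lemma}[Differentiation Lemma]
$N\subseteq Z_{V^*}$ and $e_{V^*}(Z_{V^*})=\mathbb{L}^{q_{V^*}}$.
\label{lem:diff}
\end{lemma}
\begin{IEEEproof}
If $x\in N$ and $i\in R\setminus V^*$, then $y_i(x)=0$, and so $x_i=K_i\,y_i(x)=0$. Hence $N\subseteq Z_{V^*}$.

Fix a relay $i\in V^*$ and an index $1\leq a\leq q_i$. By \eqref{eqn:cut}, there are $x\in N$ and $b$ such that the $b$th entry $c$ of $y_i(x)$ is nonzero. Let $\partial$ be the partial derivative with respect to the $(a,b)$ entry of $K_i$, applied entrywise.\footnote{This is the formal derivative of rational functions. It is $\mathbb{E}$-linear and satisfies the product rule in every characteristic.} The channels do not depend on $K$, so $y_j(\partial x)=\partial y_j(x)$ for all $j$. We may therefore differentiate the equations that say $x\in Z_{V^*}$, and we get $\partial x\in Z_{V^*}$. Differentiating the relay equations $x_j=K_j\,y_j(x)$ gives
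\begin{align}
e_j(\partial x)=\partial x_j-K_j\,\partial y_j(x)=(\partial K_j)\,y_j(x).\nonumber
\end{align}
The right side is $0$ for $j\neq i$, and it is $c$ times the $a$th unit vector for $j=i$. As $i$ and $a$ were arbitrary, the subspace $e_{V^*}(Z_{V^*})$ contains every unit vector of $\mathbb{L}^{q_{V^*}}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mincut}]
By Lemma~\ref{lem:count}, no cut has rank below $\rank G(K)$. By Lemmas~\ref{lem:count} and~\ref{lem:diff}, the cut $V^*$ attains this rank.
\end{IEEEproof}

Remark: The gains must be kept as indeterminates when $V^*$ is formed. In the two-relay example, the numerical gains $(k_1,k_2)=(1,0)$ achieve the capacity. However, only relay $2$ then hears a silent signal, and the cut $\{tx,2\}$ has rank $2$.

\subsection{Smallest Mincut and Mincut-Achieving Gains}
The proof also tells us which mincut we have found. Let $T_i(K)$ be the transfer matrix from the transmitter to what relay $i$ hears, that is, the $i$th block row of $(I-H_{R,R}K)^{-1}H_{tx,R}$.

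\begin{corollary}[Smallest Mincut]
The mincut $V^*$ is contained in every mincut. A relay $i$ belongs to $V^*$ if and only if
\begin{align}
\rank\begin{bmatrix}G(K)\\ T_i(K)\end{bmatrix}>\rank G(K).\nonumber
\end{align}
\label{cor:smallest}
\end{corollary}
\begin{IEEEproof}
If $V$ is a mincut, then $N\subseteq Z_V$ by Theorem~\ref{thm:mincut} and Lemma~\ref{lem:count}. So no relay outside $V$ hears a silent signal, which means $V^*\subseteq V$. For the second claim, \eqref{eqn:cut} says that $i\notin V^*$ exactly when $\ker G(K)\subseteq\ker T_i(K)$.
\end{IEEEproof}

The existence of a smallest mincut also follows from the known submodularity of cut ranks. The corollary identifies its relays as those whose observations would raise the capacity if they were handed to the receiver.

Next we pass from indeterminates to actual gains, by the standard argument of~\cite{KM}. Let $K^\circ$ be obtained from $K$ by substituting elements of $\mathbb{E}$ for the indeterminates. We call $K^\circ$ \textit{well-posed} if $I-H_{R,R}K^\circ$ is invertible.

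\begin{corollary}[Achievability]
Let $\rho$ be the rank of a mincut. Every well-posed $K^\circ$ has $\rank G(K^\circ)\leq\rho$. If $S\subseteq\mathbb{E}$ is infinite, then equality holds for some well-posed $K^\circ$ whose gains all lie in $S$.
\label{cor:achieve}
\end{corollary}
\begin{IEEEproof}
Let $\Delta:=\det(I-H_{R,R}K)$. By \eqref{eqn:transfer}, each minor of $G(K)$ is a polynomial divided by a power of $\Delta$. Its value at a well-posed $K^\circ$ is the corresponding minor of $G(K^\circ)$. By Theorem~\ref{thm:mincut}, all minors of size greater than $\rho$ are zero, which gives the inequality. Also, some minor of size $\rho$ has a nonzero numerator $p$ (take $p=1$ if $\rho=0$). Since $S$ is infinite, the nonzero polynomial $p\Delta$ is nonzero at some point with all coordinates in $S$. This point is the required $K^\circ$.
\end{IEEEproof}

Remark: For $\mathbb{E}=\mathbb{F}(z)$, we may take $S=\{z^{-1},z^{-2},\cdots\}$. So gains that are pure delays achieve the mincut over every $\mathbb{F}$, finite or infinite. If the channels are causal, then $H_{R,R}K^\circ$ is strictly causal, and the resulting network is causal. If $\mathbb{F}$ is infinite, we may instead take $S=\mathbb{F}$ and obtain memoryless gains.

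\subsection{Differentiation vs. Network Linearization}
We now compare Section~\ref{sec:proof} with the other routes to Theorem~\ref{thm:mincut} that we know.

Network linearization~\cite{PS} adds a circulation arc and internal states to build a second network with a single layer of relays. One lemma shows that this shifts the capacity by a fixed offset, and another, with three cases, shows the same for the mincut. Identity \eqref{eqn:intro:1} is then proved in three stages: one scalar relay, one matrix relay, and an induction on the number of relays.

This route can be shortened, for example by replacing the last part with the arguments of~\cite{LM} or~\cite{Weaver}, or by applying the mixed-matrix formula~\cite{Murota,Geelen} to a bordered matrix. Each such variant still has three tasks. It must remove the inverse from \eqref{eqn:transfer}. It must prove a separate min-max formula, by induction, by an extremal choice or from matroid intersection. Finally, it must translate the minimizer back into a cut of the original network. The proofs for layered networks~\cite{AF,YS,GIZ} reach general topologies through unfolding in time, which need not give time-invariant relays, as Park and Sahai point out.

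The proof in Section~\ref{sec:proof} has none of these tasks. It works with the relay equations themselves, so cycles matter only for the existence of $G(K)$. It treats all relays at once, and it names the cut in \eqref{eqn:cut}. Its tools are the rank-nullity theorem and the product rule.

Its ingredients do have precedents. Reading a combinatorial obstruction from the linear dependencies of a matrix of indeterminates goes back to Edmonds~\cite{Edmonds}, and it runs through the algebraic approach to matchings~\cite{Geelen}. Differentiating a kernel equation is the usual way to find the tangent space to the matrices of bounded rank; see, for example, Draisma~\cite{Draisma}. The Wong sequences of Ivanyos \textit{et al.}~\cite{IKQS} grow an obstruction from the kernel of one fixed matrix, step by step, much as Ford and Fulkerson grow the source side of a cut. The point of Lemma~\ref{lem:diff} is that no such iteration is needed for the generic kernel, because the space $Z_{V^*}$ that contains it is closed under differentiation. We have not seen this argument used for \eqref{eqn:intro:1} or \eqref{eqn:intro:2}.

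\section{Preliminaries on Decentralized Control}
\label{sec:prelim}
A proper decentralized linear system with $v$ controllers is given by
\begin{align}
\xi[n+1]=A\xi[n]+\sum_{i=1}^{v}B_iu_i[n],\qquad y_j[n]=C_j\xi[n]+\sum_{i=1}^{v}D_{ji}u_i[n],\nonumber
\end{align}
where $A\in\mathbb{C}^{m\times m}$, $B_i\in\mathbb{C}^{m\times q_i}$, $C_j\in\mathbb{C}^{r_j\times m}$ and $D_{ji}\in\mathbb{C}^{r_j\times q_i}$. Controller $i$ observes $y_i$ and chooses $u_i$. Let $B$ be the block row of the $B_i$, let $C$ be the block column of the $C_j$, and let $D=[D_{ji}]$. For $W\subseteq R$ and $W^c:=R\setminus W$, the matrices $B_W$, $C_{W^c}$ and $D_{W^c,W}$ keep the blocks with $i\in W$ and $j\in W^c$. The system is strictly proper when $D=0$.

\begin{definition}[Fixed Mode~\cite{WD,DC}]
A number $\lambda\in\mathbb{C}$ is a fixed mode if it is an eigenvalue of $A+BK^\circ(I-DK^\circ)^{-1}C$ for every complex $K^\circ=\diag(K_1^\circ,\cdots,K_v^\circ)$, with $K_i^\circ$ of size $q_i\times r_i$, such that $I-DK^\circ$ is invertible.
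\end{definition}

The link to stabilizability is the theorem of Wang and Davison~\cite{WD}, extended to proper systems by Davison and Chang~\cite{DC}. In discrete time, it says that decentralized LTI controllers can stabilize the system if and only if every fixed mode satisfies $|\lambda|<1$. This explains the name of the next section, but none of our proofs uses it.

\section{Capacity-Stabilizability Equivalence}
\label{sec:equiv}
For each $\lambda\in\mathbb{C}$, Park and Sahai attach two networks to the system, with the controllers as relays. We derive their theorem for each network, directly for proper systems.

\subsection{Canonical Form}
Let $\mathcal{N}_{cn}(\lambda)$ be the network over $\mathbb{E}=\mathbb{C}$ with channels
\begin{align}
H_{tx,rx}=\lambda I-A,\qquad H_{tx,j}=C_j,\qquad H_{i,rx}=-B_i,\qquad H_{i,j}=D_{ji}.\nonumber
\end{align}
Its transfer matrix, and the matrix of its cut $\{tx\}\cup W$, are
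\begin{align}
G_{cn}(\lambda,K)=\lambda I-A-BK(I-DK)^{-1}C,\qquad
M_{cn}(W)=\begin{bmatrix}\lambda I-A&-B_W\\ C_{W^c}&D_{W^c,W}\end{bmatrix}.\nonumber
\end{align}

\begin{theorem}[Capacity-Stabilizability Equivalence~\cite{PS}]
For a system as in Section~\ref{sec:prelim} and $\lambda\in\mathbb{C}$, these conditions are equivalent.\\
(1) $\lambda$ is a fixed mode.\\
(2) The capacity of $\mathcal{N}_{cn}(\lambda)$ satisfies $\rank G_{cn}(\lambda,K)<m$.\\
(3) The mincut rank of $\mathcal{N}_{cn}(\lambda)$ satisfies $\min_{W\subseteq R}\rank M_{cn}(W)<m$.
\label{thm:cn}
\end{theorem}
\begin{IEEEproof}
Condition (1) says that the $m\times m$ matrix $G_{cn}(\lambda,K^\circ)$ is singular for every well-posed $K^\circ$. By Corollary~\ref{cor:achieve} with $S=\mathbb{C}$, this is (3). By Theorem~\ref{thm:mincut}, (3) is equivalent to (2).
\end{IEEEproof}

Remark: The equivalence of (1) and (3) is the test of~\cite{AC} for $D=0$, and of~\cite{DC} in general.

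\subsection{Jordan Form}
Let $m_\lambda:=\dim\ker(\lambda I-A)$, which is the number of Jordan blocks of $A$ with eigenvalue $\lambda$. Choose invertible matrices $P$ and $Q$ such that
\begin{align}
P(\lambda I-A)Q=\begin{bmatrix}0&0\\0&J\end{bmatrix},\quad\text{and write}\quad
PB_i=\begin{bmatrix}B_i'\\ B_i''\end{bmatrix},\quad C_jQ=\begin{bmatrix}C_j'&C_j''\end{bmatrix}.\nonumber
\end{align}
Here $J$ is invertible of size $m-m_\lambda$, $B_i'$ has $m_\lambda$ rows, and $C_j'$ has $m_\lambda$ columns. When $A$ is in Jordan form, $P$ and $Q$ may be the permutations that bring the zero rows and columns of $\lambda I-A$ to the front. That is the choice made in~\cite{PS}.

Let $\mathcal{N}_{jd}(\lambda)$ be the network with channels
\begin{align}
H_{tx,rx}=0,\qquad H_{tx,j}=C_j',\qquad H_{i,rx}=-B_i',\qquad H_{i,j}=D_{ji}+C_j''J^{-1}B_i''.\nonumber
\end{align}
We denote its transfer matrix by $G_{jd}(\lambda,K)$. The matrix of its cut $\{tx\}\cup W$ is
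\begin{align}
M_{jd}(W)=\begin{bmatrix}0&-B_W'\\ C_{W^c}'&D_{W^c,W}+C_{W^c}''J^{-1}B_W''\end{bmatrix}.\nonumber
\end{align}

\begin{theorem}[Capacity-Stabilizability Equivalence, Jordan Form~\cite{PS}]
For a system as in Section~\ref{sec:prelim}, $\lambda\in\mathbb{C}$, and $P,Q$ as above, these conditions are equivalent.\\
(1) $\lambda$ is a fixed mode.\\
(2) The capacity of $\mathcal{N}_{jd}(\lambda)$ satisfies $\rank G_{jd}(\lambda,K)<m_\lambda$.\\
(3) The mincut rank of $\mathcal{N}_{jd}(\lambda)$ satisfies $\min_{W\subseteq R}\rank M_{jd}(W)<m_\lambda$.
\label{thm:jd}
\end{theorem}
\begin{IEEEproof}
For every $W\subseteq R$,
\begin{align}
\rank M_{cn}(W)\overset{(A)}{=}\rank\begin{bmatrix}0&0&-B_W'\\0&J&-B_W''\\ C_{W^c}'&C_{W^c}''&D_{W^c,W}\end{bmatrix}\overset{(B)}{=}m-m_\lambda+\rank M_{jd}(W).\nonumber
\end{align}
(A): Multiply the first block row on the left by $P$, and the first block column on the right by $Q$.\\
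(B): Use the invertible block $J$ to clear the rest of its block column and block row.\\
So (3) is the same as condition (3) of Theorem~\ref{thm:cn}, and hence is equivalent to (1). Theorem~\ref{thm:mincut} gives the equivalence of (2) and (3).
\end{IEEEproof}

Remark: Theorems~7 and~8 of~\cite{PS} each list five conditions. Their second and third conditions are two ways of writing our (2), and their fourth and fifth are two ways of writing our (3). In the Jordan case with $D=0$, they write the transfer matrix as the Schur complement $-B'KC'-B'KC''(J-B''KC'')^{-1}B''KC'$. It equals our $G_{jd}(\lambda,K)$ because $(I-C''J^{-1}B''K)^{-1}=I+C''(J-B''KC'')^{-1}B''K$.

\section{Conclusion}
We proved the algebraic mincut-maxflow theorem for point-to-point LTI networks by exhibiting a mincut. It consists of the transmitter and the relays that hear a silent signal. A dimension count gives the cutset bound together with its two conditions for equality. The silent signals meet the first condition, and their derivatives meet the second.

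The same argument identifies the smallest mincut. The existence of mincut-achieving gains and the two characterizations of fixed modes then take a few lines each. We have not revisited the results of~\cite{PS} on control over explicit networks or on multi-user linearization.

\end{document}
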